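# Robust Containment of the Central Subspace Using the Rényi Divergence and a Reference Sample of Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a fixed fraction $\varepsilon$ of a sample comes from an arbitrary distribution, the Central Subspace (CS) of a regression cannot in general be estimated consistently. A sufficient reduction, however, requires only a subspace that contains the CS. We show that this goal survives contamination, and determine its price in dimension. The structural dimension is fixed, and the conditional distribution of the response is unknown and almost everywhere continuous in the indices. The $p$ predictors have bounded second moments and a log density with curvature at least $-\sigma^{-2}$. An uncontaminated sample of predictors, without responses, is available. From $n$ observations, a randomized estimator based on a Rényi index returns a subspace of dimension at most $k$ that contains the CS up to the angle

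$$\frac{r_\varepsilon+o(1)}{\sigma\sqrt{2\ln\min(k,\,n/p)}},$$

uniformly in $p$ and in the contamination. The constant $r_\varepsilon$ is determined by a Rényi divergence of order infinity. It is finite exactly when $\varepsilon$ is below an explicit threshold, which is $1/2$ for logistic regression and $1$ for polynomial regression with additive errors. If $k=o(p)$ and the indices follow a location mixture of $N(0,\sigma^2I)$ distributions, no estimator improves on the constant or the threshold in the worst case. For standard normal predictors, a spectral method attains the threshold and the optimal order in $k$ from $p^{3\lceil\ln k\rceil}$ observations, in time polynomial in the sample size.

*Key Words and Phrases:* Huber contamination; Maximal leakage; Minimax constant; Rényi divergence; Sample influence; Sufficient dimension reduction.

## 1 Introduction

Sufficient dimension reduction replaces a predictor vector $X\in\mathbb R^p$ by a few linear combinations that carry all of its information about a response $Y$. The smallest subspace providing such combinations is the Central Subspace (CS), and its dimension $d$ is the structural dimension; see Li [20] and Cook [4]. Any subspace containing the CS is also sufficient. Retaining an unnecessary direction is therefore a mild error, whereas a lost direction cannot be restored later in the analysis.

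Robust estimators of the CS have been built from inverse regression by Gather et al. [13] and Dong et al. [10], from local smoothing by Čížek and Härdle [3], and from ball covariance by Zhang and Chen [26]. Iaci and Sriram [15] sought a model-free method that resists contamination without screening for outliers. They replaced the Kullback-Leibler index of Yin and Cook [25] by a Rényi index of order $\alpha\in(0,1)$, and supported its robustness with influence functions and simulations. At a fixed level of the contamination of Huber [14], however, every $d$-dimensional estimator meets the same obstacle. Two distributions that are close in total variation can be contaminated so as to coincide, which leaves a bias that no sample size removes; see Chen et al. [1].

Related obstacles have been studied in parametric models. Karmalkar et al. [18] and Raghavendra and Yau [23] tolerate a majority of outliers in linear regression by returning a list of candidates, with an error that does not vanish when the response is noisy. Closest to this article, Chen et al. [2] showed that for the mean of an isotropic normal distribution, a list of dimension-free length achieves any prescribed accuracy. They determined the logarithm of that length up to a constant factor. Diakonikolas et al. [6] obtained consistency at a logarithmic rate in the normal linear model when only the responses are contaminated. For multi-index models with normal predictors, Diakonikolas et al. [7] construct enlarged subspaces and bound the prediction error in terms of the label noise.

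Our goal is to determine how accurately a subspace of dimension $k>d$ can contain the CS when the regression is unspecified and both $X$ and $Y$ are contaminated. We assume that the clean predictor distribution can be sampled and satisfies a curvature and a moment condition, and that the regression is almost everywhere continuous. No linearity or coverage condition is used. Below an explicit contamination threshold, the error tends to zero as $k$ and $n/p$ grow, however large $p$ is. For normal predictors, and more generally in the worst case over predictors with normal mixture indices, the threshold, rate and leading constant are all optimal when $k=o(p)$. Thus a Rényi index of any order $\alpha\in(0,1)$ is optimally robust once it refers to the clean predictor distribution and is searched beyond the structural dimension.

Section 1.1 explains the source of the phenomenon. Section 2 defines the threshold, treats the population index, and gives the two estimators. Section 3 gives the lower bounds, and shows that neither access to the predictor distribution nor the curvature condition can simply be dropped. All proofs are in the Appendix.

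### 1.1 Motivation

Let $X$ be standard normal, and let $Y$ depend on one index. Suppose the contamination is to make the $m$ directions $a\cos\theta+e_j\sin\theta$ indistinguishable, where $a,e_1,\dots,e_m$ are orthonormal. Contamination can add probability but cannot remove it, so the observed distribution must lie above $1-\varepsilon$ times each of the $m$ candidate distributions.

At a typical $X$, the candidate indices spread over an interval of half-length about $\theta\sqrt{2\ln m}$. The contamination has to cover the response distributions throughout that interval, and its budget bounds the length. Hence it can hide the truth among a few directions at a large angle, or among many at a small angle, but not among many at a large angle. An estimator that retains all of the few is left only with the small angle.

## 2 Methodology

### 2.1 Introduction

Under the clean distribution $P$, the predictor has distribution $\nu$, and $Y\mid X\sim G(\cdot\mid A^\top X)$. The $p\times d$ matrix $A$ has orthonormal columns, whose span $\mathcal S(A)$ is the CS. Let $\lambda$ be the distribution of $A^\top X$ and $J$ that of $(A^\top X,Y)$.

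For $\varepsilon\in(0,1)$ put $\pi=1-\varepsilon$. We observe independent and identically distributed triples $(X_i,Y_i,X_i')$, $i=1,\dots,n$, with

$$(X_i,Y_i)\sim M=\pi P+\varepsilon Q,\qquad X_i'\sim\nu, \tag{1}$$

where $Q$ is arbitrary. The *reference sample* $X_1',\dots,X_n'$ may be simulated from a known design or taken from a trusted source. Dependence within a triple is allowed, so one may take $X_i'=X_i$ if the contamination leaves the distribution of the predictors unchanged.

We use two conditions.

**(A1)** $\nu$ has a positive density $f$ for which $\ln f(x)+|x|^2/(2\sigma^2)$ is convex, and $\int(v^\top x)^2d\nu\le C_0$ for all unit vectors $v$.

**(A2)** For each $y$, the function $u\mapsto G\{(-\infty,y]\mid u\}$ is continuous at Lebesgue almost every $u$.

Condition (A1) holds for any vector with bounded second moments plus independent $N(0,\sigma^2I)$ noise. It also holds for independent logistic coordinates, and for independent Student $t$ coordinates with more than two degrees of freedom. Condition (A2) allows discrete responses, jumps and noiseless regressions.

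Let $P_{\mathcal W}$ denote the orthogonal projection onto a subspace $\mathcal W$. The loss is

$$L(A,\mathcal W)=\|(I-P_{\mathcal W})A\|_2=\max\{|A^\top v|:\ v\perp\mathcal W,\ |v|\le1\}. \tag{2}$$

This is the sine of the largest angle between a vector of the CS and $\mathcal W$. It is the distance $L_{2(O)}$ of [15], applied to subspaces of unequal dimension. Since $\int|A^\top x-A^\top P_{\mathcal W}x|^2d\nu\le dC_0L^2$, a small loss means that the sufficient predictors can be reproduced from $P_{\mathcal W}X$.

Estimates have dimension at most $k$. Define

$$\kappa=\min(k,n/p),\qquad \ell=\lceil\ln\kappa\rceil .$$

Limits are taken along arbitrary sequences of problems in which $\kappa\to\infty$ and $J,\varepsilon,\sigma,C_0,\alpha$ are fixed. The quantities $n,p,k,\nu,A,Q$ may vary freely, so the conclusions are uniform in them. We write $\mu\phi=\int\phi\,d\mu$, and $C_c$ for the continuous functions on $\mathbb R^{d+1}$ with compact support.

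### 2.2 Robust identification of the CS

For $t\in\mathbb R^d$, let $J_t(du,dy)=\lambda(du)\,G(dy\mid u+t)$ be the regression with its index displaced by $t$. Define

$$\Lambda(t)=\inf\big\{R(\mathbb R^{d+1}):\ R\text{ is a measure with }R\ge J_{st}\text{ for all }s\in[-1,1]\big\}. \tag{3}$$

Equivalently, $\ln\Lambda(t)=\inf_R\sup_{|s|\le1}D_\infty(J_{st}\|R)$ over probability measures $R$, where $D_\infty$ is the Rényi divergence of order infinity. For a unit vector $w$, put $\Lambda_\infty(w)=\sup_{r>0}\Lambda(rw)$. The *contamination radius* and the *threshold* are

$$r_\varepsilon=\sup\{|t|:\ \pi\Lambda(t)\le1\},\qquad \varepsilon^*=1-\frac1{\inf_{|w|=1}\Lambda_\infty(w)} . \tag{4}$$

Call $w$ *erasable* if $\pi\Lambda_\infty(w)\le1$. Let $\mathcal C_\varepsilon\subseteq\mathbb R^d$ be the orthogonal complement of the set of erasable directions.

**Proposition 1.** *Suppose that $\lambda$ has a positive density, as it does under (A1).*

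(i) *$\Lambda$ is lower semicontinuous, and $\Lambda(rw)$ is nondecreasing in $r>0$.*

(ii) *If $\Lambda(r_1w)=\Lambda(r_2w)<\infty$ for some $0<r_1<r_2$, then $\Lambda_\infty(w)=\Lambda(r_1w)$.*

(iii) *The following are equivalent: $r_\varepsilon<\infty$; no direction is erasable; $\varepsilon<\varepsilon^*$.*

Appendix A.1 contains the proof. It also shows that $\Lambda(t)$ is the $\lambda$-average of the mass of the upper envelope of the distributions $G(\cdot\mid u+st)$, $|s|\le1$. This gives the following examples.

- **Single-index regression.** If $d=1$ and $G$ has a density $g(y\mid u)$ that is continuous in $u$, then $\Lambda_\infty=\int\sup_ug(y\mid u)\,dy$. Its logarithm is the information of order infinity of Sibson [24], called maximal leakage by Issa et al. [16]. For logistic and probit regression, $\Lambda_\infty=2$ and $\varepsilon^*=1/2$.
- **Linear regression.** If $Y=\beta A^\top X+e$, with an independent error whose density is continuous and unimodal with maximum $f_0$, then $\Lambda(t)=1+2|\beta t|f_0$. Hence $r_\varepsilon=\varepsilon/\{2(1-\varepsilon)|\beta|f_0\}$.
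- **Polynomial regression.** Let $Y=g(A^\top X)+e$, with $g$ a polynomial and $e$ any independent error. Since $\mathcal S(A)$ is minimal, $g$ is unbounded on almost every line in each direction. Translates of a probability distribution by an unbounded set have an envelope of infinite mass, so $\varepsilon^*=1$.

Now fix $\alpha\in(0,1)$. Let $M_{\mathcal W}$ be the distribution of $(P_{\mathcal W}X,Y)$ under $M$, and $\nu_{\mathcal W}$ that of $P_{\mathcal W}X$ under $\nu$. Let $m_{\mathcal W}$ be the density of the absolutely continuous part of $M_{\mathcal W}$ with respect to $\nu_{\mathcal W}\otimes M_Y$. Consider

$$\mathcal R_\alpha(\mathcal W)=D_\alpha(M_{\mathcal W}\,\|\,\nu_{\mathcal W}\otimes M_Y)=\frac{\ln\rho(\mathcal W)}{\alpha-1},\qquad \rho(\mathcal W)=\int m_{\mathcal W}^\alpha\,d(\nu_{\mathcal W}\otimes M_Y). \tag{5}$$

This is the index of [15], with the clean predictor distribution in place of the contaminated one.

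Start from $\mathcal W=\{0\}$. As long as some $\mathcal W'\supset\mathcal W$ satisfies

$$\rho(\mathcal W)-\rho(\mathcal W')>(\dim\mathcal W'-\dim\mathcal W)/k,$$

replace $\mathcal W$ by $\mathcal W'$. Because $\alpha\in(0,1)$, we have $0\le\rho\le1$ for every $Q$. The search therefore stops at a subspace $\mathcal W_k$ of dimension at most $k$. Stopping rules of this kind are familiar from weak regularity lemmas [12].

**Proposition 2.** *Assume (A1), that $J$ is absolutely continuous with respect to the product of its marginals, and that $\varepsilon<\varepsilon^*$. Then*

$$\limsup_{k\to\infty}\ \sigma\sqrt{2\ln k}\;L(A,\mathcal W_k)\le r_\varepsilon .$$

The proof is in Appendix A.3, and rests on a shift lemma in Appendix A.2.

### 2.3 Sample estimation

We estimate the index through the identity $g^\alpha=\inf_{m>0}\{\alpha gm^{\alpha-1}+(1-\alpha)m^\alpha\}$, in the variational manner of Nguyen et al. [22], after slicing the response. Put

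$$\eta=\ell^{-3},\qquad K=\lfloor\kappa e^{-\sqrt\ell}\rfloor,$$

and fix a $1/\kappa$-net $\mathcal V$ of the unit sphere of $\mathbb R^p$ with at most $(3\kappa)^p$ points. For a resolution $q\in\{1,\dots,\ell\}$, define the following.

- The *slices* $I$ are the $H=2q^2$ right-closed intervals of length $1/q$ that partition $(-q,q]$. The right endpoint of $I$ is $y_I$.
- The *slabs* are the sets $\{x: j/\ell\le v^\top x\le(j+1)/\ell\}$, for $v\in\mathcal V$ and integers $-\ell^2\le j<\ell^2$.
- The *levels* are $c_j=\{1+j(1-\alpha)\eta\}^{-1/(1-\alpha)}$, $j=0,1,\dots$, down to the first value $c_*\le\eta$. Consecutive levels differ by at most $\eta$.
- A *brick* is specified by at most $\ell$ slabs, a slice and a level. As a function of $(x,y)$, it equals its level when $x$ lies in all its slabs and $y$ lies in its slice, and is zero otherwise.

The set $\mathcal D$ of bricks satisfies $\ln|\mathcal D|=O(p\ell^2)$. For $(b_1,\dots,b_K)\in\mathcal D^K$, let $m=\max(c_*,b_1,\dots,b_K)$ and

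$$\widehat\rho(m)=\frac1n\sum_{i=1}^n\Big\{\alpha\,m(X_i,Y_i)^{\alpha-1}+(1-\alpha)\sum_Im(X_i',y_I)^\alpha\Big\}. \tag{6}$$

For each $q$, draw $(b_1,\dots,b_K)$ with probability proportional to

$$\exp\{-n\ell^{-7}\widehat\rho(m)\}. \tag{7}$$

The estimate $\widehat{\mathcal W}$ is the span of the normals of all the slabs drawn. Its dimension is at most $K\ell^2$, which is at most $k$ for large $\kappa$. The construction does not use $d$, $J$, $\varepsilon$, $\sigma$ or $C_0$.

The randomization controls sample influence. Each summand in (6) lies in $[0,2\ell^3]$. Consequently, for every dataset and each $q$,

$$\text{replacing one observation multiplies the probability of any fit by a factor in }[e^{-\delta},e^{\delta}],\quad\delta=4\ell^{-4}. \tag{8}$$

Distribution (7) is the exponential mechanism of McSherry and Talwar [21]. The use of (8) to compare sample and population averages follows Dwork et al. [11].

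### 2.4 Consistency

**Theorem 1 (Consistency and rate).** *Assume (1), (A1) and (A2), and let $\kappa=\min(k,n/p)\to\infty$.*

(i) *If $\varepsilon<\varepsilon^*$, then for every $r>r_\varepsilon$,*

$$\Pr\Big\{L(A,\widehat{\mathcal W})\le\frac r{\sigma\sqrt{2\ln\kappa}}\Big\}\to1 .$$

(ii) *For every $\varepsilon<1$ and $c\in\mathcal C_\varepsilon$, $\operatorname{dist}(Ac,\widehat{\mathcal W})\to0$ in probability.*

Appendix A.4 contains the proof. By part (i), any prescribed accuracy is reached with a dimension $k$ that does not depend on $p$, and a sample size proportional to $p$. For polynomial regressions this holds even when most of the sample is contaminated. Part (ii) describes what remains recoverable at and above the threshold.

### 2.5 Computational algorithm

We do not know how to sample efficiently from (7). When $\nu$ is the standard normal distribution $\gamma$, eigenvalue computations suffice.

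Let $\Psi(x)$ be the vector of orthonormal Hermite polynomials of degree at most $\ell=\lceil\ln k\rceil$. Use the slices of resolution $\ell$, together with the two remaining half-lines.

**Spectral search algorithm:**

*Step 0:* Set $\omega_i=1$ for $i=1,\dots,n$.

*Step 1:* Suppose $n^{-1}\sum_i\omega_i\Psi(X_i)\Psi(X_i)^\top$ has an eigenvalue above $\sqrt k$, with unit eigenvector $c$. Put $\tau_i=\{c^\top\Psi(X_i)\}^2$ and $\tau_{\max}=\max\{\tau_i:\omega_i>0\}$, and multiply each $\omega_i$ by $1-\tau_i/\tau_{\max}$. Repeat until no such eigenvalue remains.

*Step 2:* For each slice, form $m_I(x)=n^{-1}\sum_{i:Y_i\in I}\omega_i\Psi(X_i)^\top\Psi(x)$.

*Step 3:* Return the span $\widetilde{\mathcal W}$ of $k$ leading eigenvectors of $\Gamma=\sum_I\int\nabla m_I\nabla m_I^\top d\gamma$.

Step 1 is the standard filter of algorithmic robust statistics [8]. Hermite filtering followed by a spectral step was used for the normal mean in [2], and gradient matrices of polynomial fits were used in [9].

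**Theorem 2.** *Let $\nu=\gamma$, let $G$ be any measurable conditional distribution, and let $\varepsilon<\varepsilon^*$. If $k\to\infty$, $p>k+d$ and $n\ge p^{3\lceil\ln k\rceil}$, then for every $r>r_\varepsilon$,*

$$\Pr\big\{L(A,\widetilde{\mathcal W})\le8r/\sqrt{\ln k}\big\}\to1 .$$

The proof is in Appendix A.5. Each pass through Step 1 sets a weight to zero, so there are at most $n+2$ eigendecompositions, each of order at most $n$. For a prescribed accuracy, $k$ is fixed, and the sample size and running time are polynomial in $p$.

## 3 Optimality

The next result shows that Theorem 1 cannot be improved, even by an estimator that knows $J$, $\varepsilon$ and $\nu$. Here the reference sample is independent of the contaminated sample, and $Q$ may affect both $X$ and $Y$.

**Theorem 3 (Lower bound).** *Let $\lambda$ be the distribution of $U_0+\sigma Z_0$, where $Z_0\sim N(0,I_d)$ is independent of $U_0$ and $\mathrm E|U_0|^2<\infty$. Let $G$ be measurable, $\kappa\to\infty$ and $k/p\to0$. In each case below there are predictor distributions satisfying (A1) for some $C_0$, and equal to $N(0,\sigma^2I_p)$ if $U_0=0$, with the following property. For any estimators $\widehat{\mathcal W}$ of dimension at most $k$, there are $A$ and $Q$, with $A^\top X\sim\lambda$, for which the stated event has probability tending to one.*

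(i) *For $\varepsilon<\varepsilon^*$ and $0<r_0<r_\varepsilon$, the event is $L(A,\widehat{\mathcal W})\ge r_0/(\sigma\sqrt{2\ln\kappa})$.*

(ii) *For $\varepsilon\ge\varepsilon^*$, an erasable $w$ and $a\in(0,1)$, the event is that $\operatorname{dist}(Ac,\widehat{\mathcal W})\ge a|w^\top c|$ for all $c\in\mathbb R^d$. In particular, $L(A,\widehat{\mathcal W})\ge a$.*

The proof is in Appendix A.6. It covers many distributions by a common envelope and confines the information to the tails of a projection, as was done for the linear model in [6].

Thus, for standard normal predictors, $k=o(p)$ and any regression satisfying (A2), the minimax error is

$$\frac{r_\varepsilon+o(1)}{\sqrt{2\ln\min(k,n/p)}}\quad\text{if }\varepsilon<\varepsilon^*,\qquad\qquad 1-o(1)\quad\text{if }\varepsilon\ge\varepsilon^* .$$

In both cases the part of the CS that can be captured is exactly $A\,\mathcal C_\varepsilon$.

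Without the assumptions on the predictors, additional dimensions may bring no consistency, even in linear regression.

**Proposition 3.** *Let $k/p\to0$. In each setting below, every estimator of dimension at most $k$ has loss at least $\varepsilon/2$, with probability tending to one, for some contaminated linear regression with normal errors.*

(i) *There is no reference sample, and $X$ is centered normal with an unknown covariance matrix between $I/2$ and $I$.*

(ii) *$X$ is known to be uniform on $[-1,1]^p$.*

Appendix A.7 contains the proof.

## A Appendix

### A.1 Proof of Proposition 1

Write $\lambda$ also for its density. For $\phi\in C_c$,

$$J_t\phi=\iint\phi(u-t,y)\,G(dy\mid u)\,\lambda(u-t)\,du .$$

The function $\phi$ is uniformly continuous and translation is continuous in $L^1$. Hence $t\mapsto J_t$ is weakly continuous.

**Result 1.** *If measures $R_j$ have mass at most $c+o(1)$, and $\liminf_jR_j\phi\ge J_{st}\phi$ for all $|s|\le1$ and all nonnegative $\phi\in C_c$, then $\Lambda(t)\le c$.*

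Indeed, a vague subsequential limit of $R_j$ has mass at most $c$ and dominates every $J_{st}$.

Result 1 and weak continuity give lower semicontinuity. Monotonicity is immediate from (3), so (i) holds.

Fix $w$ and $r\in(0,\infty]$. Let $\overline G_r(\cdot\mid u)$ be the least measure dominating $G(\cdot\mid u+sw)$ for all rational $s$ with $|s|\le r$. It is measurable in $u$, being a countable supremum of kernels. The measure $\lambda\otimes\overline G_r$ is the least one dominating $J_{sw}$ for these $s$. If it is finite, weak continuity shows that it dominates $J_{sw}$ for all real $|s|\le r$. Its mass is therefore $\Lambda(rw)$, or $\Lambda_\infty(w)$ if $r=\infty$. When this mass is finite, Fubini's theorem gives

$$G(\cdot\mid u+sw)\le\overline G_r(\cdot\mid u)\quad\text{for Lebesgue almost every }(u,s)\text{ with }|s|\le r. \tag{9}$$

Under the hypothesis of (ii), $\overline G_{r_1}=\overline G_{r_2}$ almost everywhere. Hence, for rational $|s|\le r_2-r_1$ and almost every $u$,

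$$\overline G_{r_1}(\cdot\mid u+sw)\le\overline G_{r_2}(\cdot\mid u)=\overline G_{r_1}(\cdot\mid u).$$

Iteration extends the inequality between the outer terms to every rational $s$. Thus $\overline G_\infty=\overline G_{r_1}$ almost everywhere, which proves (ii).

An erasable direction clearly gives $r_\varepsilon=\infty$. Conversely, suppose $\pi\Lambda(r_jw_j)\le1$ with $r_j\to\infty$ and $w_j\to w$. By (i), $\pi\Lambda(rw)\le1$ for every $r$, so $w$ is erasable. Finally, $\Lambda_\infty$ is lower semicontinuous and attains its infimum on the sphere. This proves (iii). ∎

### A.2 A shift lemma

**Lemma 1.** *Assume (A1). Along a sequence with $\kappa\to\infty$, let $\mathcal W$ be a subspace and $\mu$ a finite measure on $\mathbb R$. Let $m(x,y)\ge0$ depend on $x$ only through $P_{\mathcal W}x$, and let $b(u,y)\ge0$ satisfy $\int b(u,y)\mu(dy)\le1$. Put*

$$\Delta(x)=\int\{b(A^\top x,y)-m(x,y)\}_+\,\mu(dy).$$

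*Suppose that*

(a) *$\int m\,d(\nu\otimes\mu)\le1+o(1)$;*

(b) *$\int\Delta^2d\nu\le\kappa^{-1+o(1)}$;*

(c) *for each $\phi\in C_c$, $\int\phi(u,y)b(u,y)\mu(dy)\to\pi\int\phi(u,y)G(dy\mid u)$ in $\lambda$-measure.*

*Then $\limsup\sigma\sqrt{2\ln\kappa}\,L(A,\mathcal W)\le r_\varepsilon$, and $\operatorname{dist}(Ac,\mathcal W)\to0$ for each $c\in\mathcal C_\varepsilon$.*

*Proof.* Let $\beta>1$. Apply the convexity in (A1) to $x-h=\beta^{-1}(x-\beta h)+(1-\beta^{-1})x$. This gives

$$f(x-h)^\beta f(x)^{1-\beta}\le f(x-\beta h)\exp\{\beta(\beta-1)|h|^2/(2\sigma^2)\}.$$

Integration and Hölder's inequality yield, for $0\le\psi\le1$,

$$\int\psi(x+h)\,\nu(dx)\le\big\{e^{\beta|h|^2/(2\sigma^2)}\,\nu\psi\big\}^{1-1/\beta}. \tag{10}$$

We claim that, along any subsequence,

$$h\perp\mathcal W,\quad\limsup\frac{|h|^2}{2\sigma^2\ln\kappa}<1,\quad A^\top h\to t\qquad\Longrightarrow\qquad\pi\Lambda(t)\le1. \tag{11}$$

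Fix $|s|\le1$. Take $\psi=\Delta^2$ in (10), with $\beta$ close enough to one. By (b), $\int\Delta(x+sh)\,\nu(dx)\to0$.

Let $R$ be the image of the measure $m\,d(\nu\otimes\mu)$ under $(x,y)\mapsto(A^\top x,y)$. It does not depend on $s$. Since $m(x+sh,y)=m(x,y)$, every nonnegative $\phi\in C_c$ satisfies

$$\begin{aligned}R\phi+o(1)&\ge\iint\phi(A^\top x,y)\,b(A^\top x+sA^\top h,y)\,\mu(dy)\,\nu(dx)\\&=\iint\phi(u-sA^\top h,y)\,b(u,y)\,\mu(dy)\,\lambda(u-sA^\top h)\,du .\end{aligned}$$

As in Appendix A.1, replacing $A^\top h$ by $t$ changes the last integral by $o(1)$. By (c), positivity of $\lambda$ and bounded convergence, the integral tends to $\pi J_{st}\phi$. Result 1, applied to $R/\pi$, and (a) prove (11).

Suppose the first conclusion fails. Then, for some $r>r'>r_\varepsilon$, we have $L\ge r/(\sigma\sqrt{2\ln\kappa})$ along a subsequence. Take a unit vector $v\perp\mathcal W$ with $|A^\top v|=L$, and put $h=r'v/L$. Then $|h|\le(r'/r)\sigma\sqrt{2\ln\kappa}$. Along a further subsequence, $A^\top h\to t$ with $|t|=r'$. Now (11) contradicts $r'>r_\varepsilon$.

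Suppose instead that $\operatorname{dist}(Ac,\mathcal W)\ge\theta_0>0$ along a subsequence. Let $v$ be the unit vector along $(I-P_{\mathcal W})Ac$, so that $c^\top A^\top v\ge\theta_0$. Along a further subsequence, $A^\top v/|A^\top v|\to w$ with $c^\top w>0$. For each $r$, the vectors $h=rv/|A^\top v|$ are bounded, so (11) gives $\pi\Lambda(rw)\le1$. Thus $w$ is erasable and $c\notin\mathcal C_\varepsilon$. ∎

If (a) and (b) hold on events of probability tending to one, with deterministic $o(1)$ terms, the conclusions hold in probability. Otherwise a sequence of outcomes could be selected that contradicts the lemma.

### A.3 Proof of Proposition 2

Take $\kappa=k$, $\mu=M_Y$ and $N=\nu\otimes\mu$. Regard $m=m_{\mathcal W_k}$ and $m'=m_{\mathcal W_k+\mathcal S(A)}$ as functions of $(x,y)$.

The image of $m'\,dN$ under $(x,y)\mapsto(P_{\mathcal W_k}x,y)$ is absolutely continuous and lies below $M_{\mathcal W_k}$. Hence $N(m'\phi)\le N(m\phi)$ for all nonnegative functions $\phi$ of $(P_{\mathcal W_k}x,y)$. In particular, $m'=0$ almost everywhere on $\{m=0\}$, and $\int_{m>0}m'm^{\alpha-1}dN\le Nm^\alpha$. The stopping rule therefore gives

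$$\frac dk\ge N(m^\alpha-m'^\alpha)\ge\int_{m>0}\{\alpha m'm^{\alpha-1}+(1-\alpha)m^\alpha-m'^\alpha\}\,dN. \tag{12}$$

The last integrand equals $\alpha(1-\alpha)\int_m^{m'}z^{\alpha-2}(m'-z)\,dz$, which is nonnegative.

Let $g=dJ/d(\lambda\otimes J_Y)$, and define

$$b(u,y)=\pi\frac{dJ_Y}{dM_Y}(y)\,\min\{g(u,y),\ell\}\le\ell .$$

The measure $b(A^\top x,y)\,dN$ lies below $\pi P\le M$, so $b\le m'$ almost everywhere. The integrand in (12) is thus at least $\alpha(1-\alpha)\ell^{\alpha-2}(b-m)_+^2/2$. The Cauchy-Schwarz inequality now gives condition (b) of Lemma 1. Condition (a) holds because $Nm\le1$, and (c) follows by dominated convergence. ∎

### A.4 Proof of Theorem 1

We verify the conditions of Lemma 1 at one suitable resolution $q$. Let $\mu$ be counting measure on the points $y_I$, and put $N=\nu\otimes\mu$. Let $\widehat N$ be the same product with the empirical distribution of the $X_i'$ in place of $\nu$. Let $\widehat m$ be the function drawn from (7). It depends on $x$ only through $P_{\widehat{\mathcal W}}x$.

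**Step 1: the resolution and condition (c).** Define

$$b(u,y_I)=1\{\|u\|_\infty\le\ell-1\}\Big\{\pi\inf_{\|u'-u\|_\infty<4/\ell}G(I\mid u')-2\eta\Big\}_+,\qquad e(u)=\pi-\sum_Ib(u,y_I).$$

The infimum is upper semicontinuous in $u$, hence measurable. For fixed $q$, (A2) and dominated convergence give $\lambda e\to\pi P\{Y\notin(-q,q]\}$ as $\ell\to\infty$. We can therefore choose $q=q(\ell)\le\ell$ with $q\to\infty$ and $\lambda e\to0$.

Since $b(u,y_I)\le\pi G(I\mid u)$, the two sides of (c) differ by at most $\|\phi\|_\infty e(u)$ plus the modulus of continuity of $\phi$ at $1/q$. Thus (c) holds.

**Step 2: condition (a).** Suppose $\xi$ is drawn from a finite set $\Xi$ with probability proportional to $e^{-V(\xi)}$. Its entropy is at most $\ln|\Xi|$, so

$$\mathrm EV(\xi)\le\min V+\ln|\Xi|. \tag{13}$$

Consequently,

$$\mathrm E\{\widehat\rho(\widehat m)-\min\widehat\rho\}\le\ell^7K\ln|\mathcal D|/n=O(\ell^9e^{-\sqrt\ell}). \tag{14}$$

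Lower every brick of $\widehat m$ by one level, leaving those at level $c_*$ unchanged, and call the result $\check m$. Where $\widehat m>c_*$, we have $\check m^{\alpha-1}-\widehat m^{\alpha-1}=(1-\alpha)\eta$ and

$$\widehat m^\alpha-\check m^\alpha=\alpha\int_{\check m}^{\widehat m}z\cdot z^{\alpha-2}dz\ge\alpha\eta\check m\ge\alpha\eta(\widehat m-\eta).$$

Where $\widehat m=c_*\le\eta$, nothing changes, and the inequality between the outer terms still holds. Hence

$$\widehat\rho(\widehat m)-\widehat\rho(\check m)\ge\alpha(1-\alpha)\eta\,(\widehat N\widehat m-H\eta-1).$$

By (14) and $H\eta\le2/\ell$, we get $\widehat N\widehat m\le1+o_P(1)$. Hoeffding's inequality and a union bound over $\mathcal D^K$ give

$$\max_m|\widehat Nm-Nm|=O_P\{H(K\ln|\mathcal D|/n)^{1/2}\}=o_P(1).$$

Thus (a) holds with probability tending to one.

**Step 3: comparison bricks.** Let the columns of $B$ be points of $\mathcal V$ within $1/\kappa$ of the columns of $A$. Put $F=\{x:\|(B-A)^\top x\|_\infty>1/\ell\}$. By Chebyshev's inequality,

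$$\nu(F)\le dC_0\ell^2\kappa^{-2}. \tag{15}$$

Divide $[-\ell,\ell]^d$ into closed grid cubes of side $1/\ell$. For each cube $C$, with center $u_C$, and each slice $I$, form a brick on $\{B^\top x\in C\}\times I$. Give it the largest level not exceeding

$$\pi\inf_{\|u'-u_C\|_\infty<2/\ell}G(I\mid u')-\eta,$$

or the level $c_*$ if there is none. This makes $K_0=H(2\ell^2)^d=\kappa^{o(1)}$ bricks. Let $b^*$ be the maximum of these bricks and $c_*$.

If $x\notin F$ and $B^\top x\in C$, then $\|A^\top x-u_C\|_\infty\le3/(2\ell)$. Therefore, for $x\notin F$,

$$b^*(x,y_I)\ge b(A^\top x,y_I),\qquad\text{and}\qquad\pi G(I\mid A^\top x)\ge b^*(x,y_I)+\eta\ \text{ whenever }b^*(x,y_I)>c_*. \tag{16}$$

**Step 4: the comparison bricks give little improvement.** Let $m_-$ be $\widehat m$ with its first $K_0$ bricks deleted, and put $m_+=\max(m_-,b^*)$.

Given the data, the bricks are exchangeable. At any fixed point, a randomly chosen maximizing brick therefore has a uniformly distributed index. So $m_-\ne\widehat m$ at that point with probability at most $K_0/K$, and

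$$\mathrm E\{\widehat\rho(m_-)-\widehat\rho(\widehat m)\}\le2\ell^3K_0/K .$$

Next condition on the data and the last $K-K_0$ bricks, and apply (13) to the first $K_0$. This gives

$$\mathrm E\{\widehat\rho(\widehat m)-\widehat\rho(m_+)\}\le\ell^7K_0\ln|\mathcal D|/n .$$

Since $K=\kappa^{1-o(1)}$ and $p/n\le1/\kappa$, adding the two bounds yields

$$\mathrm E\{\widehat\rho(m_-)-\widehat\rho(m_+)\}\le\kappa^{-1+o(1)}. \tag{17}$$

**Step 5: sample influence and condition (b).** Let $O_i=(X_i,Y_i,X_i')$, let $O$ be an independent copy, and let $\xi$ be the drawn tuple of bricks. Replace $O_i$ by $O$ in (7) and use (8). For every nonnegative $\phi$, this gives

$$e^{-\delta}\,\mathrm E\phi(\xi,O)\le\mathrm E\phi(\xi,O_i)\le e^\delta\,\mathrm E\phi(\xi,O).$$

Apply this to the two terms of (6), with the nonnegative functions $\phi_1=m_-^{\alpha-1}-m_+^{\alpha-1}$ and $\phi_2=m_+^\alpha-m_-^\alpha$. Then (17) gives

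$$\mathrm E\{e^{-\delta}\alpha M\phi_1-e^\delta(1-\alpha)N\phi_2\}\le\kappa^{-1+o(1)}. \tag{18}$$

Both functions vanish unless $m_+=b^*>m_-\ge c_*$. Writing them as integrals over $[m_-,m_+]\subseteq(0,1]$ shows that

$$(1-\alpha)\phi_2\le\alpha b^*\phi_1,\qquad\phi_1\ge(1-\alpha)(b^*-m_-)_+,\qquad\phi_2\le1 .$$

The function $\phi_1$ is constant in $y$ on each slice. Hence $M\ge\pi P$ and (16) give $M\phi_1\ge N\{1_{F^c}(b^*+\eta)\phi_1\}$. Also $e^{-\delta}(b^*+\eta)-e^\delta b^*\ge\eta/2$ for large $\kappa$, because $\delta=o(\eta)$. The expression in braces in (18) is therefore at least

$$\tfrac12\alpha(1-\alpha)\eta\,N\{1_{F^c}(b^*-m_-)_+\}-e^\delta H\nu(F).$$

Combine this with (15), (16), (18) and $\widehat m\ge m_-$. For the function $\Delta\le1$ of Lemma 1,

$$\mathrm E\int\Delta^2d\nu\le\nu(F)+\mathrm E\,N\{1_{F^c}(b^*-m_-)_+\}\le\kappa^{-1+o(1)} .$$

By Markov's inequality, (b) holds with probability tending to one. Lemma 1 now gives both parts of the theorem. ∎

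### A.5 Proof of Theorem 2

Generate the sample by first labelling each observation as clean with probability $\pi$. Put

$$\mu_0=n^{-1}\sum_{i\text{ clean}}\delta_{(X_i,Y_i)},\qquad\mu=n^{-1}\sum_i\omega_i\delta_{(X_i,Y_i)},$$

where the $\omega_i$ are the final weights. Norms of functions are in $L^2(\gamma)$, and $1_I$ denotes $1\{y\in I\}$.

**Step 1: two events.** With probability tending to one,

$$\mu_0g^2\le2\|g\|^2\quad\text{for all polynomials }g\text{ of degree at most }\ell, \tag{19}$$

$$|(\mu_0-\pi P)(1_Ie^{i\zeta^\top x})|\le k^{-1/4}\quad\text{for all }I\text{ and all }|\zeta|^2\le\ell. \tag{20}$$

For (19), use the hypercontractive inequality $\gamma g^4\le9^\ell\|g\|^4$ [17, Chapter 5]. It bounds the expected squared Frobenius norm of $\mu_0(\Psi\Psi^\top)-\pi I$ by $9^\ell(p+1)^{2\ell}/n\to0$.

For (20), symmetrization and the contraction inequality [19, Theorem 4.12] bound the expected supremum for one slice by $O(\sqrt{\ell p/n})$. There are $O(\ell^2)$ slices.

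The rest of the argument is deterministic on these events.

**Step 2: the weights.** By (19), a pass of the filter removes clean mass at most $2/\tau_{\max}$. It removes total mass more than $\sqrt k/\tau_{\max}$. The clean mass removed in all passes is thus at most $2/\sqrt k$.

At termination, $\mu g^2\le\sqrt k\|g\|^2$ and $\mu(1_Ig)=\gamma(m_Ig)$ for all $g$ of degree at most $\ell$. Taking $g=m_I$ and using the Cauchy-Schwarz inequality gives $\|m_I\|^2\le\sqrt k\,\mu1_I$. Hence $\operatorname{tr}\Gamma\le\ell\sqrt k$, and

$$\|v^\top\nabla m_I\|^2\le\ell/\sqrt k\quad\text{for all unit }v\perp\widetilde{\mathcal W}. \tag{21}$$

Let $|\zeta|^2\le\ell/15$. The Taylor polynomial of $e^{i\zeta^\top x}$ of degree $\ell-1$ has remainder bounded in modulus by $|g_0|$, where $g_0=(\zeta^\top x)^\ell/\ell!$. Moreover,

$$\|g_0\|^2\le(2|\zeta|^2)^\ell/\ell!\le(2e/15)^\ell\le1/k .$$

Both $\mu|g_0|$ and $\gamma|m_Ig_0|$ are therefore at most $k^{-1/4}$, and so

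$$|\mu(1_Ie^{i\zeta^\top x})-\gamma(m_Ie^{i\zeta^\top x})|\le2k^{-1/4}. \tag{22}$$

**Step 3: a trigonometric weight.** Suppose that $L(A,\widetilde{\mathcal W})>\theta=8r/\sqrt{\ln k}$ along a sequence of such outcomes. Since $p>k+d$, the unit sphere of $\widetilde{\mathcal W}^\perp$ is connected and contains a vector orthogonal to $\mathcal S(A)$. It therefore contains a vector $v$ with $A^\top v=\theta w_k$ and $|w_k|=1$. Pass to a subsequence on which $w_k\to w$, and put

$$z=v^\top x,\qquad u=A^\top(x-zv).$$

The function $\ln(1+\sin a)-a^2/2$ is strictly concave on $(-\arcsin1,\,3\arcsin1)$ and negative outside this interval. It vanishes at $0$ and is increasing at $1/2$. So it has a unique maximizer $a_0>1/2$. Fix $s\in(0,1]$, and let

$$j=\lfloor\{sr/(a_0\theta)\}^2\rfloor\le\ell/16,\qquad T(z)=C_j^{-1}\{1+\sin(z/\sqrt j)\}^j,$$

where $C_j$ makes $\gamma T=1$. Jensen's inequality gives $C_j\ge1$. Thus $T$ is a nonnegative trigonometric polynomial with frequencies at most $\sqrt j$, and its absolute coefficients sum to at most $2^j\le2k^{1/20}$. Under $T\,d\gamma$, Laplace's method gives $z/\sqrt j\to a_0$ in probability, and hence $\theta z\to sr$.

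**Step 4: comparison of measures.** Fix $\xi\in\mathbb R^d$. The frequencies of $e^{i\xi^\top u}\{T(z)-1\}$ have squared length at most $|\xi|^2+j$, which is at most $\ell/15$ for large $k$. By (22),

$$\mu\{1_Ie^{i\xi^\top u}(T-1)\}=\gamma\{m_Ie^{i\xi^\top u}(T-1)\}+O(k^{-1/5}).$$

Since $T-1$ has mean zero, we may subtract from $m_I$ its Gaussian average over $z$. The Gaussian Poincaré inequality in $z$ and (21) then bound the right side by $O(\sqrt\ell\,k^{-1/5})$.

Let $\bar y$ be a fixed point of the slice containing $y$. Write $[\cdot]$ for the image of a measure under $(x,y)\mapsto(u,\bar y)$. Summing over slices shows that the Fourier transform of $[T\mu]-[\mu]$ tends to zero pointwise. By (20), so does that of $[T\mu_0]-\pi[TP]$. Evaluation at frequency zero shows that all these measures have bounded mass, so both differences tend to zero vaguely.

The clean mass removed by the filter contributes at most $2^{j+1}/\sqrt k\to0$ after multiplication by $T$. Hence, for nonnegative $\phi\in C_c$,

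$$[\mu]\phi\ge\pi[TP]\phi-o(1).$$

Under $TP$, the variables $u$ and $z$ are independent, and $Y\sim G(\cdot\mid u+\theta zw_k)$. The distribution $N(0,I-\theta^2w_kw_k^\top)$ of $u$ tends to $\lambda$ in total variation. Weak continuity of $t\mapsto J_t$ and the shrinking of the slices give $[TP]\to J_{srw}$ weakly.

Using $T(-z)$ covers negative $s$, and continuity covers $s=0$. The measure $[\mu]$ does not depend on $s$ and has mass at most one. Result 1 gives $\pi\Lambda(rw)\le1$, contradicting $r>r_\varepsilon$. ∎

### A.6 Proof of Theorem 3

**Parameters.** For part (i), choose $r_0<r'<r<r''$ and a unit vector $w$ with $\pi\Lambda(r''w)\le1$. Since $w$ is not erasable, Proposition 1(ii) gives $\pi\Lambda(rw)<1$. Put $\theta=r'/(\sigma\sqrt{2\ln\kappa})$.

For part (ii), take the given $w$, put $r=\infty$, and fix an acute angle $\theta$ with $\sin\theta>a$.

**Construction.** Fix a $p\times d$ matrix $A_0$ with orthonormal columns. With $Z\sim N(0,I_p)$ independent of $U_0$, let

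$$X=A_0\{I+(1/\cos\theta-1)ww^\top\}U_0+\sigma Z .$$

This distribution satisfies (A1). For a unit vector $v\perp\mathcal S(A_0)$, put

$$A_v=A_0+\{(\cos\theta-1)A_0w+v\sin\theta\}w^\top .$$

Then $A_v$ has orthonormal columns, and $A_v^\top X=U_0+\sigma A_v^\top Z\sim\lambda$. Moreover, $A_v^\top X=U+T_vw$, where

$$U=U_0+\sigma A_0^\top Z,\qquad T_v=\sigma\{(\cos\theta-1)w^\top A_0^\top Z+v^\top Z\sin\theta\}.$$

The pair $(U,T_v)$ has a density, and $T_v$ is centered normal with variance at most $\sigma^2\theta^2$. For $\mathcal W'=\widehat{\mathcal W}+\mathcal S(A_0)$,

$$\operatorname{dist}(A_vc,\widehat{\mathcal W})\ge|w^\top c|\sin\theta\,(1-|P_{\mathcal W'}v|^2)^{1/2}. \tag{23}$$

It therefore suffices to find $v$ and $Q$ for which $|P_{\mathcal W'}v|\to0$ in probability.

We construct the contamination on the space of $(U_0,Z,Y)$ and let the estimator observe these variables. This only helps the estimator, since $X$ is a function of them that does not involve $v$.

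Let $P_v$ be the clean distribution for $A_v$. Let $R$ combine the distribution of $(U_0,Z)$ with the kernel $\overline G_r(\cdot\mid U)$, and let $S_v$ be the restriction of $P_v$ to $\{|T_v|>r\}$. By (9),

$$P_v\le R+S_v. \tag{24}$$

The mass $\tau$ of $S_v$ does not depend on $v$. In part (i), $R$ has mass $\Lambda(rw)<1/\pi$, and $\tau\le2\kappa^{-(r/r')^2}=2\kappa^{-1-2c_0}$ with $c_0>0$. In part (ii), $R$ has mass at most $1/\pi$ and $\tau=0$.

Any probability measure above $\pi P_v$ has the form $\pi P_v+\varepsilon Q$. By passing to subsequences, it suffices to treat two cases.

**Case 1: part (ii), or part (i) with $\kappa=k$.** Take orthonormal $v_1,\dots,v_m\perp\mathcal S(A_0)$. In part (ii) let $m=p-d$, and in part (i) let $m=\min(p-d,\lfloor k^{1+c_0}\rfloor)$. Then $k/m\to0$ and $m\tau\to0$.

For large $\kappa$, the measure $\pi(R+\sum_jS_{v_j})$ has mass at most one. Complete it to a probability measure $M$. By (24), this one $M$ is a contamination of every $P_{v_j}$. Since $\sum_j|P_{\mathcal W'}v_j|^2\le k$, some $j$ satisfies

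$$\mathrm E|P_{\mathcal W'}v_j|^2\le k/m\to0. \tag{25}$$

**Case 2: part (i) with $\kappa=n/p$.** Draw $v$ uniformly from the unit sphere of $\mathcal S(A_0)^\perp$. Complete $\pi(R+S_v)$ to a probability measure by a point mass that does not depend on $v$.

Reveal the set $\mathcal I$ of observations drawn from the component $\pi S_v$. This set and the other observations are independent of $v$, and $\mathrm E|\mathcal I|\le n\tau=o(p)$. Let $\mathcal Z$ be the span of the projections of $Z_i$, $i\in\mathcal I$, onto $\mathcal S(A_0)^\perp$.

Put $z=(v^\top Z_i)_{i\in\mathcal I}$. By Hölder's inequality, for small enough $c_1>0$,

$$\mathrm E|z|^2\le n\,\mathrm E\big[(v^\top Z)^21\{|T_v|>r\}\big]=O(n\tau^{1-c_1})=o(p).$$

Given $v$ and $\mathcal I$, the components of these $Z_i$ orthogonal to $\mathcal S(A_0)$ and $v$ form a $(p-d-1)\times|\mathcal I|$ standard normal matrix. Its least singular value $s_{\min}$ is at least $\sqrt{p-d-1}-\sqrt{|\mathcal I|}-t$ with probability at least $1-e^{-t^2/2}$ [5, Theorem II.13]. Therefore $|P_{\mathcal Z}v|\le|z|/s_{\min}\to0$ in probability.

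Given the latent variables $(U_0,Z)$ of the observations in $\mathcal I$, each factor $1\{|T_v|>r\}G(dy\mid U+T_vw)$ depends on $v$ only through $P_{\mathcal Z}v$. Hence, given $\mathcal I$, all the data and $P_{\mathcal Z}v$, the vector $v-P_{\mathcal Z}v$ is uniform on a sphere in $\{\mathcal S(A_0)+\mathcal Z\}^\perp$. The conditional expectation of $|P_{\mathcal W'+\mathcal Z}v|^2$ is thus at most

$$|P_{\mathcal Z}v|^2+\frac k{p-d-|\mathcal I|}=o_P(1).$$

By bounded convergence, the average over $v$ of $\mathrm E|P_{\mathcal W'}v|^2$ tends to zero. So this expectation tends to zero for some choice of $v$. With (23), this completes the proof. ∎

### A.7 Proof of Proposition 3

Let $e_1,\dots,e_p$ be the coordinate vectors, and write $X^{(j)}=e_j^\top X$.

For (i), let $M$ be the distribution under which $(X,e)\sim N(0,I_{p+1})$ and $Y=X^{(1)}+e$. Put $a=(\pi^{-2}-1)/2$. For $j\ge2$, define the probability measure $P_j$ by

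$$dP_j/dM=\pi^{-1}\exp\{-a(e-X^{(j)})^2/2\}.$$

Then $\pi P_j\le M$. Put $c=a/(1+a)=(1-\pi^2)/(1+\pi^2)$, which lies in $[\varepsilon,1)$. Completing the square shows that under $P_j$, $X$ is centered normal with precision matrix $I+ce_je_j^\top$, and

$$Y\mid X\sim N\{X^{(1)}+cX^{(j)},\,1/(1+a)\}.$$

For (ii), put $c=\varepsilon$, and let $P_j$ be given by $Y=X^{(1)}+cX^{(j)}+e$ with standard normal $e$. Since $|X^{(j)}|\le1$ and the normal density is at most $1/2$, the conditional densities have an envelope of mass at most $1+\varepsilon\le1/\pi$. Again a single probability measure $M$ lies above every $\pi P_j$.

In both settings, the CS of $P_j$ is spanned by $e_1+ce_j$. The argument for (25), with $m=p-1$, gives an index $j$ for which the loss is at least $\{1-o_P(1)\}c/\sqrt{1+c^2}$. This is at least $\{1-o_P(1)\}\varepsilon/\sqrt2$. ∎

## References

[1] M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, Ann. Statist. 46 (2018) 1932–1960.

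[2] Z. Chen, S. Compton, D. Kane, J. Li, High-accuracy list-decodable mean estimation, arXiv:2511.17822 (2025).

[3] P. Čížek, W. Härdle, Robust estimation of dimension reduction space, Comput. Statist. Data Anal. 51 (2006) 545–555.

[4] R.D. Cook, Regression Graphics, Wiley, New York, 1998.

[5] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces I, North-Holland, 2001, 317–366.

[6] I. Diakonikolas, C. Gao, D.M. Kane, A. Pensia, D. Xie, Robust regression with adaptive contamination in response: optimal rates and computational barriers, arXiv:2604.04228 (2026).

[7] I. Diakonikolas, G. Iakovidis, D.M. Kane, N. Zarifis, Robust learning of multi-index models via iterative subspace approximation, arXiv:2502.09525 (2025).

[8] I. Diakonikolas, D.M. Kane, Algorithmic High-Dimensional Robust Statistics, Cambridge University Press, 2023.

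[9] I. Diakonikolas, D.M. Kane, V. Kontonis, C. Tzamos, N. Zarifis, Agnostic proper learning of halfspaces under Gaussian marginals, Proceedings of COLT (2021).

[10] Y. Dong, Z. Yu, L. Zhu, Robust inverse regression for dimension reduction, J. Multivariate Anal. 134 (2015) 71–81.

[11] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth, Preserving statistical validity in adaptive data analysis, Proceedings of STOC (2015) 117–126.

[12] A. Frieze, R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999) 175–220.

[13] U. Gather, T. Hilker, C. Becker, A robustified version of sliced inverse regression, in Statistics in Genetics and in the Environmental Sciences, Birkhäuser, 2001, 147–157.

[14] P.J. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964) 73–101.

[15] R. Iaci, T.N. Sriram, Robust recovery of the central subspace for regression using the influence function of the Rényi divergence, Statist. Sinica, doi:10.5705/ss.202022.0351.

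[16] I. Issa, A.B. Wagner, S. Kamath, An operational approach to information leakage, IEEE Trans. Inform. Theory 66 (2020) 1625–1657.

[17] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[18] S. Karmalkar, A.R. Klivans, P.K. Kothari, List-decodable linear regression, arXiv:1905.05679 (2019).

[19] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[20] K.-C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316–327.

[21] F. McSherry, K. Talwar, Mechanism design via differential privacy, Proceedings of FOCS (2007) 94–103.

[22] X. Nguyen, M.J. Wainwright, M.I. Jordan, Estimating divergence functionals and the likelihood ratio by convex risk minimization, IEEE Trans. Inform. Theory 56 (2010) 5847–5861.

[23] P. Raghavendra, M. Yau, List decodable learning via sum of squares, arXiv:1905.04660 (2019).

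[24] R. Sibson, Information radius, Z. Wahrsch. Verw. Gebiete 14 (1969) 149–160.

[25] X. Yin, R.D. Cook, Direction estimation in single-index regressions, Biometrika 92 (2005) 371–384.

[26] J. Zhang, X. Chen, Robust sufficient dimension reduction via ball covariance, Comput. Statist. Data Anal. 140 (2019) 144–154.
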